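# Learning Sparse Polynomials from Noisy Queries without Density Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Ramchandran showed that a polynomial on $\{-1,1\}^n$ with $s=O(2^{\delta n})$ randomly placed coefficients from a finite set can be learned exactly from $O(ns)$ noisy queries, in time $O(ns\log s)$, with probability $1-O(1/s)$. Their analysis combines density evolution, martingale concentration, graph expansion, linear-time decodable codes and statistical tests that classify bins. We give a short, self-contained proof of this theorem.

The main step is to subsample according to a Reed–Solomon code of dimension three. A single union bound then shows that peeling finishes, for every $\delta\in(0,1)$. The noise is handled by a lookup table and a majority vote. The queries remain non-adaptive, and the noise need not be Gaussian.

## 1 Introduction

A sparse polynomial on the Boolean cube can be learned by hashing. Querying it on an affine subspace and applying a small Walsh–Hadamard transform (WHT) distributes its coefficients among bins. A coefficient that is alone in a bin, a *single-ton*, can be identified and subtracted from its other bins, which may create new single-tons. Li and Ramchandran [1] proved that this *peeling* process has the same order of cost with Gaussian noise as without it.

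There are two difficulties. First, the hash functions must be linear, and for $\delta>1/3$ an index has too few bits to supply even three independent hash values. Second, a noisy bin holding several coefficients may look like a single-ton. We keep the subsample-and-peel architecture of [1], but choose its components so that each difficulty has an elementary solution.

### 1.1 Problem Setup

Writing $x_i=(-1)^{m[i]}$, a query at $\mathbf m\in\mathbb F_2^n$ returns

$$u[\mathbf m]=\sum_{\mathbf k\in\mathbb F_2^n}\alpha[\mathbf k](-1)^{\langle\mathbf m,\mathbf k\rangle}+\varepsilon .$$

The noise $\varepsilon$ is drawn independently for each query (cf. [1, Section 1.1 and Proposition 2]).

**Definition 1** (Polynomial Ensemble [1]). *Fix $\delta\in(0,1)$ and a finite set $\mathcal A$ of non-zero reals, and let $2\le s=O(2^{\delta n})$. A polynomial from $\mathcal F(s,n,\mathcal A)$ has as its support $S=\{\mathbf k:\alpha[\mathbf k]\ne0\}$ a uniformly random $s$-subset of $\mathbb F_2^n$. Its non-zero coefficients lie in $\mathcal A$ and may have any distribution.*

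The learner knows $n,s,\delta,\mathcal A$ and a bound $\sigma^2$ on the noise variance. Time counts queries, arithmetic operations on reals, and operations on words of $O(\log(ns))$ bits. Implied constants may depend on $\delta$, on $\mathcal A$, and on the constants implied in the hypotheses.

### 1.2 Approach and Contributions

The analysis in [1], given in longer form in [2], follows the sparse-graph method of [3, 4]. Density evolution predicts that peeling removes most coefficients, a martingale argument shows that the prediction is accurate, and expansion disposes of the rest. Separate tail bounds control the tests that classify bins, and indices are decoded with an expander or LDPC code. The $q$-ary extension [5] analyzes peeling in the same way.

Algorithms for arbitrary supports are also known, but their guarantees do not imply the bounds of [1]. The robust algorithm of [6] uses $O(ns\log^2n)$ queries, and the randomized algorithm of [7] takes time $\widetilde O(n^3s)$. The recent algorithm of [8] uses $O(ns\log s)$ queries for success probability $9/10$.

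We prove the following statement. Gaussian noise of fixed variance gives Theorem 1 of [1].

**Theorem 1** (Noisy Learning). *Let $f$ be drawn from $\mathcal F(s,n,\mathcal A)$, and let the noise have mean zero and variance at most $\sigma^2=O(s)$. The algorithm of Sections 2 and 3 makes $O(ns)$ non-adaptive queries, runs in time $O(ns\log s)$, and outputs $\widehat{\boldsymbol\alpha}=\boldsymbol\alpha$ with probability $1-O(1/s)$.*

The proof has three lemmas, each proved from scratch in the supplemental material below.

| Task | In [1, 2] | Here |
|---|---|---|
| Show that peeling finishes | Density evolution, martingale, expansion | One union bound (Lemma 1) |
| Read the index of a single-ton | Expander or LDPC code | Lookup table (Lemma 2) |
| Reject false indices | Zero-ton and multi-ton tests | Majority vote (Lemma 3) |

Most of the tools are old. Stopping sets come from LDPC coding [9], and union bounds over them are standard for fully random hash functions [10]. Closest in spirit to Lemma 1 is [11], which analyzes row and column peeling on a random support through paths and cycles, with constant failure probability. Hashing by a Reed–Solomon code goes back to [12]. Lemma 2 uses Gilbert–Varshamov codes of logarithmic length, like the inner codes of [13]. Lemma 3 is the Count-Sketch estimate [14], and sparse Fourier algorithms commonly evaluate candidates on separate samples [8, 15]. Our contribution is the count in Lemma 1, which handles dependent hash functions for all $\delta<1$ at once, and the resulting short proof.

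## 2 Learning Framework

Let $2\Delta$ be the least distance between two elements of $\mathcal A\cup\{0\}$, and set

$$r=\left\lceil\frac{2\delta}{1-\delta}\right\rceil,\qquad C=2r+1,\qquad p=2^{-28}.$$

Let $B=2^b$ be the least power of two with

$$B\ge\max\{16Cs,\ \sigma^2/(p\Delta^2)\}.$$

Thus $C=O(1)$ and $B=O(s)$. We may assume $b\le n$. Otherwise $2^n=O(2^{\delta n})$, so $n$ and $s$ are bounded and Theorem 1 is trivial.

### 2.1 Membership Queries: A Reed–Solomon Design

For $\mathbf M\in\mathbb F_2^{n\times b}$ and $\mathbf d\in\mathbb F_2^n$, the *query set* $(\mathbf M,\mathbf d)$ consists of one query at $\mathbf M\boldsymbol\ell+\mathbf d$ for each $\boldsymbol\ell\in\mathbb F_2^b$. In time $O(B\log B)$, a fast WHT gives, for all $\mathbf j\in\mathbb F_2^b$,

$$\frac1B\sum_{\boldsymbol\ell}u[\mathbf M\boldsymbol\ell+\mathbf d](-1)^{\langle\boldsymbol\ell,\mathbf j\rangle}=\sum_{\mathbf k:\,\mathbf M^T\mathbf k=\mathbf j}\alpha[\mathbf k](-1)^{\langle\mathbf d,\mathbf k\rangle}+W[\mathbf j].\tag{1}$$

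This holds for $\mathbf M$ of any rank, because the average of $(-1)^{\langle\boldsymbol\ell,\mathbf M^T\mathbf k+\mathbf j\rangle}$ over $\boldsymbol\ell$ is the indicator of $\mathbf M^T\mathbf k=\mathbf j$. The noise $W[\mathbf j]$ has mean zero and variance at most $\sigma^2/B$, so Chebyshev's inequality gives

$$\Pr(|W[\mathbf j]|\ge\Delta)\le p.\tag{2}$$

Different query sets have independent noise.

**Definition 2** (Hash Functions). *Identify $\mathbb F_2^b$ with the field of order $B$, and fix distinct elements $\theta_1,\dots,\theta_C$ of it. Read the first $3b$ bits of $\mathbf k$, padded with zeros if $n<3b$, as field elements $x,y,z$. Set*

$$h_c(\mathbf k)=x+\theta_cy+\theta_c^2z,\qquad c=1,\dots,C.$$

Each $h_c$ is $\mathbb F_2$-linear, so $h_c(\mathbf k)=\mathbf M_c^T\mathbf k$ for some matrix $\mathbf M_c$. Section 3.1 supplies an offset matrix $\mathbf D\in\mathbb F_2^{P\times n}$ with $P=O(n)$. *Group* $c$ consists of the query sets $(\mathbf M_c,\mathbf d)$, one for each row $\mathbf d$ of $\mathbf D$. Stacking their outputs gives the *bins*

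$$\mathbf U_c[\mathbf j]=\sum_{\mathbf k\in S:\,h_c(\mathbf k)=\mathbf j}\alpha[\mathbf k](-1)^{\mathbf D\mathbf k}+\mathbf w_c[\mathbf j]\ \in\mathbb R^P,\tag{3}$$

where the power is taken entrywise. The $P$ entries of $\mathbf w_c[\mathbf j]$ are independent and satisfy (2).

### 2.2 Main Idea: Propose, Then Verify

Consider a noiseless example with $n=3$ and $\mathbf D=\mathbf I$. Suppose the support is $\{110,101,011\}$, all three coefficients equal $1$, and all three fall in one bin. That bin reads $(-1,-1,-1)$, exactly as a single-ton at $111$ would.

We make no attempt to recognize such a bin. We let it propose $111$, look up $\alpha[111]$ separately, and discard the proposal because the answer is zero. Once $110$ and $101$ have been found elsewhere and subtracted, the bin reads $(1,-1,-1)$ and proposes the correct index $011$.

#### 2.2.1 The Decoder

The decoder uses two routines from Section 3. The routine $\mathsf{propose}$ maps a bin to two candidate indices, and $\mathsf{value}(\mathbf k)$ estimates $\alpha[\mathbf k]$.

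Start with $\widehat{\boldsymbol\alpha}=\mathbf 0$ and a queue containing all $CB$ bins. Repeat the following until the queue is empty, halting early if $s$ indices have been accepted.

**Step (1)** Remove a bin from the queue and apply $\mathsf{propose}$ to its current contents.

**Step (2)** *Accept* each candidate $\mathbf k$ with $\widehat\alpha[\mathbf k]=0$ and $\mathsf{value}(\mathbf k)\ne0$. To do so, set $\widehat\alpha[\mathbf k]=\mathsf{value}(\mathbf k)$, subtract $\widehat\alpha[\mathbf k](-1)^{\mathbf D\mathbf k}$ from the $C$ bins $\mathbf U_c[h_c(\mathbf k)]$, and append these bins to the queue.

Every run has at most $C(B+s)=O(s)$ iterations.

#### 2.2.2 Why Peeling Finishes

Call two distinct indices *partners in group $c$* if $h_c$ takes the same value on both. A *stopping set* is a non-empty set $T$ in which every element has, in every group, a partner belonging to $T$.

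**Lemma 1.** *The probability that $S$ contains a stopping set is $O(1/s)$.*

The reason is that a connected stopping set has $r$ points that are essentially determined by the others. Each of these points contributes a factor of the density of $S$ to the union bound.

## 3 Decoding with Noise

### 3.1 Proposing an Index

The routine $\mathsf{propose}$ has to work only on single-tons. Its output on other bins is irrelevant.

**Lemma 2.** *In time $O(ns)$ one can construct a matrix $\mathbf D\in\mathbb F_2^{P\times n}$ with $P=O(n)$ and a deterministic routine $\mathsf{propose}$ such that:*

- *both $\mathbf k\mapsto\mathbf D\mathbf k$ and $\mathsf{propose}$ take time $O(n)$;*
- *if $\mathbf k\in\mathbb F_2^n$, $a\in\mathcal A$, and $\mathbf w$ has independent entries satisfying (2), then $\mathbf k\in\mathsf{propose}\big(a(-1)^{\mathbf D\mathbf k}+\mathbf w\big)$ with probability at least $1-s^{-2}$.*

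### 3.2 Verifying an Index

**Definition 3** (Verification Queries). *Let $R=\lceil2\log_2s\rceil$, and draw $\mathbf G_1,\dots,\mathbf G_R\in\mathbb F_2^{n\times b}$ independently and uniformly. Let $V_i$ be the output (1) of the query set $(\mathbf G_i,\mathbf 0)$. The $i$-th vote on $\mathbf k$ is the element of $\mathcal A\cup\{0\}$ nearest to $V_i[\mathbf G_i^T\mathbf k]$, and $\mathsf{value}(\mathbf k)$ is the most frequent vote. Ties are broken by any fixed rule.*

**Lemma 3.** *For every fixed polynomial in the ensemble and every fixed $\mathbf k\in\mathbb F_2^n$, we have $\mathsf{value}(\mathbf k)=\alpha[\mathbf k]$ with probability at least $1-s^{-2}$. Given the $V_i$, one evaluation takes time $O(n\log s)$.*

## 4 Conclusions

The noisy learning theorem of [1] follows from a count of connected sets, a greedy code and a majority vote. The randomness of the support is used only in Lemma 1, and the noise distribution enters only through (2). Our constants are large. The argument does not recover the numerical redundancy thresholds that density evolution gives for the original design [1, Table 1], which are not part of the theorem.

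## References

[1] X. Li and K. Ramchandran. An active learning framework using sparse-graph codes for sparse polynomials and graph sketching. *NIPS*, 2015.

[2] X. Li, J. K. Bradley, S. Pawar and K. Ramchandran. SPRIGHT: A fast and robust framework for sparse Walsh–Hadamard transform. arXiv:1508.06336.

[3] S. Pawar and K. Ramchandran. A FFAST framework for computing a $k$-sparse DFT in $O(k\log k)$ time using sparse-graph alias codes. arXiv:1305.0870.

[4] R. Scheibler, S. Haghighatshoar and M. Vetterli. A fast Hadamard transform for signals with sub-linear sparsity in the transform domain. arXiv:1310.1803.

[5] Y. E. Erginbas, J. S. Kang, A. Aghazadeh and K. Ramchandran. Efficiently computing sparse Fourier transforms of $q$-ary functions. arXiv:2301.06200.

[6] A. Amrollahi, A. Zandieh, M. Kapralov and A. Krause. Efficiently learning Fourier sparse set functions. *NeurIPS*, 2019.

[7] M. Cheraghchi and P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform. arXiv:1504.07648.

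[8] M. Cheraghchi and J. Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334.

[9] C. Di, D. Proietti, I. E. Telatar, T. Richardson and R. Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Trans. Inf. Theory*, 2002.

[10] M. Goodrich and M. Mitzenmacher. Invertible Bloom lookup tables. *Allerton*, 2011.

[11] B. Ghazi, H. Hassanieh, P. Indyk, D. Katabi, E. Price and L. Shi. Sample-optimal average-case sparse Fourier transform in two dimensions. *Allerton*, 2013.

[12] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.

[13] G. D. Forney. *Concatenated Codes*. MIT Press, 1966.

[14] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[15] H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.

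---

# Supplemental Material

## A Proof of Theorem 1

**Correctness.** Consider the *ideal run* of the decoder, in which $\mathsf{value}(\mathbf k)$ is replaced by the true $\alpha[\mathbf k]$. We need three events:

1. $S$ contains no stopping set.
2. For every $\mathbf k\in S$ and every $c$, we have $\mathbf k\in\mathsf{propose}\big(\alpha[\mathbf k](-1)^{\mathbf D\mathbf k}+\mathbf w_c[h_c(\mathbf k)]\big)$.
3. $\mathsf{value}$ is correct on every candidate of the ideal run.

The first fails with probability $O(1/s)$ by Lemma 1. Given $f$, the second fails with probability at most $Cs\cdot s^{-2}$ by Lemma 2. For the third, condition on $f$ and on the noise in (3). This fixes the $O(s)$ candidates of the ideal run and reveals nothing about the $\mathbf G_i$ or the noise in their query sets. By Lemma 3, the third event fails with probability $O(s)\cdot s^{-2}$.

Suppose all three events hold. By the third, the actual run agrees with the ideal run step by step. Hence only true coefficients are subtracted, and each bin always holds its original noise plus the terms of (3) not yet accepted.

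Suppose the set $T\subseteq S$ of indices that are never accepted is non-empty. Then the run ends with an empty queue. Since $T$ is not a stopping set, some $\mathbf k\in T$ has no partner from $T$ in some group $c$. The final contents of its bin in that group are therefore

$$\alpha[\mathbf k](-1)^{\mathbf D\mathbf k}+\mathbf w_c[h_c(\mathbf k)].$$

Every bin is queued at the start and after each change, so this bin was examined with these contents. By the second event $\mathbf k$ was proposed, and so it was accepted, a contradiction. Thus $\widehat{\boldsymbol\alpha}=\boldsymbol\alpha$.

**Queries.** Since $s\le2^n$, there are $CP+R=O(n)$ query sets. Each has $B=O(s)$ queries, and all are chosen in advance.

**Time.** The WHTs take time $O(ns\log s)$. Store $\widehat{\boldsymbol\alpha}$ in a binary trie, so that an access takes time $O(n)$. A hash value is the XOR of at most $n$ words, namely rows of $\mathbf M_c$. By Lemmas 2 and 3, each of the $O(s)$ iterations then takes time $O(n\log s)$.

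The setup fits within the same bound. An irreducible polynomial defining the field is found by sieving out all products of degree $b$, in time $O(Bb^2)=O(ns\log s)$. Enumerate each query set in Gray code order. Each of the $O(s\log s)$ verification points takes time $O(n)$ to write. Every other query point vanishes outside the first $3b$ coordinates and one block of Section C, so it is specified by $O(1)$ words. ∎

## B Proof of Lemma 1

**Reduction to $3b$ bits.** The hash functions read only the first $3b$ bits. If $n>3b$, two elements of $S$ share these bits with probability at most $s^2/B^3\le1/s$. Conditioned on no such coincidence, the prefixes form a uniformly random $s$-subset of $\mathbb F_2^{3b}$, which contains a stopping set exactly when $S$ does.

We may therefore take $S$ to be a uniformly random $s$-subset of a cube with $N=\min\{2^n,B^3\}$ points. Let $\rho=s/N$. Since $s/2^n=O(s^{-(1-\delta)/\delta})$ and $s/B^3\le s^{-2}$, the choice of $r$ gives

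$$\rho^r=O(s^{-2}).\tag{4}$$

On this cube the hash functions have two properties.

- **(a)** Each $h_c$ takes each value at exactly $N/B$ points, because $y$, $z$ and the hash value determine $x$.
- **(b)** The hash values in any three groups determine the point, because a polynomial of degree at most two is determined by three of its values. In particular, two points are partners in at most two groups.

Join two points of the cube if they are partners in some group. By (a), this fixed graph has maximum degree at most $CN/B$. A connected component of a stopping set is again a stopping set, so it suffices to count connected ones.

**The last $r$ points are determined by the others.** Let $T$ be a connected stopping set. Each point needs partners in $2r+1$ groups, so $|T|>r$ by (b). List $T$ so that every initial segment is connected. Delete the last $r$ points, leaving a connected set $T_0$ of size $t\ge1$.

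Let $\mathbf k$ be a deleted point. By (b), the other $r-1$ deleted points are its partners in at most $2r-2$ groups. Hence $\mathbf k$ has a partner in $T_0$ in at least three groups. By (b) again, three such pairs (group, partner) determine $\mathbf k$. Given $T_0$, there are therefore at most $(Ct)^{3r}$ possibilities for $T$.

**Counting.** The set $T_0$ is described by a depth-first walk around a spanning tree. There are $N$ choices for the start, and at most $4^{t-1}$ choices of which of the $2(t-1)$ steps go forward. Each of the $t-1$ forward steps has at most $CN/B$ destinations, and the backward steps are forced. So there are at most $N(4CN/B)^{t-1}$ possibilities for $T_0$.

A fixed set of $t+r$ points lies in $S$ with probability at most $\rho^{t+r}$. The probability that $S$ contains a stopping set is thus at most

$$\sum_{t\ge1}N\left(\frac{4CN}{B}\right)^{t-1}(Ct)^{3r}\rho^{t+r}=s\rho^r\sum_{t\ge1}\left(\frac{4Cs}{B}\right)^{t-1}(Ct)^{3r}.$$

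Since $4Cs/B\le1/4$, the last sum is bounded by a constant depending only on $\delta$. By (4), the whole expression is $O(1/s)$. ∎

## C Proof of Lemma 2

Let $q=\lceil\frac1{10}\log_2(ns)\rceil$, so that $q=O(n)$. We build greedily a binary linear code of length $8q$, dimension $q$ and minimum distance greater than $2q$. A Hamming ball of radius $2q$ has

$$\sum_{i\le2q}\binom{8q}{i}\le(4e)^{2q}<2^{7q}$$

points. So while the dimension is below $q$, the balls around the codewords miss some vector. Adjoining that vector to the basis keeps the minimum distance above $2q$. Exhaustive search builds the code, its encoding table and its nearest-codeword decoding table in time $O(q2^{9q})=O(2^{10q})=O(ns)$.

To define $\mathbf D\mathbf k$, cut $\mathbf k$ into blocks of $q$ bits, pad the last with zeros, and encode each block. This map is linear, and $P=8q\lceil n/q\rceil=O(n)$.

Given a bin, let $\mathbf y\in\mathbb F_2^P$ mark its negative entries. The routine $\mathsf{propose}$ decodes both $\mathbf y$ and its complement block by block, drops the padding, and returns the two results. With the tables, encoding and decoding take time $O(n)$.

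Suppose the bin is $a(-1)^{\mathbf D\mathbf k}+\mathbf w$. Since $|a|\ge2\Delta$, either $\mathbf y$ or its complement, according to the sign of $a$, agrees with $\mathbf D\mathbf k$ wherever $|w_i|<\Delta$. So $\mathbf k$ is returned unless some block has more than $q$ entries with $|w_i|\ge\Delta$. There are at most $n$ blocks, so this has probability at most

$$n\binom{8q}{q}p^q\le n\,2^{8q}\,2^{-28q}\le n(ns)^{-2}\le s^{-2}.\qquad∎$$

## D Proof of Lemma 3

For each $\mathbf k'\in S\setminus\{\mathbf k\}$ we have $\Pr(\mathbf G_i^T\mathbf k'=\mathbf G_i^T\mathbf k)=1/B$. If no such collision occurs and the noise in $V_i[\mathbf G_i^T\mathbf k]$ has magnitude below $\Delta$, then by (1) the $i$-th vote is $\alpha[\mathbf k]$. Each vote is therefore wrong with probability at most $s/B+p\le1/16$.

The votes are independent, so at least half of them are wrong with probability at most

$$2^R\,16^{-R/2}=2^{-R}\le s^{-2}.$$

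Finally, $\mathbf G_i^T\mathbf k$ is the XOR of at most $n$ words, so the $R$ votes take time $O(nR)=O(n\log s)$. ∎
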